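# On the equivalence and global convergence of coordinate-free streaming PCA algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming PCA has many algorithms, but its finite-sample theory is concentrated on Oja's algorithm with step sizes fixed in advance. We show that every algorithm that maintains a $d\times k$ matrix and commutes with orthogonal changes of coordinates is exactly GROUSE with a vector-valued gain. We then prove one convergence theorem for the whole class. If the gain comes, to first order, from a bounded positive definite matrix step size, then on Gaussian data the algorithm converges from every initialization. The matrix may depend on the algorithm's history in an arbitrary way. The squared error has the optimal order $d/n$ after a burn-in that is nearly linear in $d$, with polynomial dependence on the other parameters. The theorem covers clipped adaptive step sizes, as well as the incremental SVD and PAST with forgetting factors. Its proof is information-theoretic: near a saddle point, a coordinate-free algorithm observes too little to keep itself there.

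## 1 INTRODUCTION

Subspace tracking methods have been derived from gradient descent, from geodesics on the Grassmannian, from recursive least squares and from SVD updating. Balzano (2022) proved that Oja's algorithm, GROUSE and a projected gradient method called PGF produce the same subspaces once their step sizes are matched. That paper asks for a notion of equivalence that handles the many other algorithms at once, so that guarantees can be shared among them.

There are two obstacles. First, matched step sizes depend on the data, so a guarantee for Oja's algorithm transfers only to one particular data-dependent schedule for GROUSE. Second, linear algebraic methods correspond to step sizes that are *matrices* built from the whole history. Their iterates are not products of independent random matrices, which is the structure used to analyze Oja's algorithm.

This paper addresses both. Theorem 1 puts every coordinate-free algorithm into a single form. Theorem 2, our main result, proves global convergence in that form for arbitrary history-dependent matrix step sizes. It assumes no continuity or slow variation of the step size rule. Theorem 3 applies it to five classical algorithms. The symmetry is essential, since the conclusion of Theorem 2 fails if the step size may depend on the coordinates of the iterate.

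## 2 PROBLEM FORMULATION

We observe $x_0,x_1,\ldots\in\mathbb R^d$ and estimate a subspace of dimension $k$, where $0<k<d$. The equivalence result holds for any data. For the convergence results the $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and $\Sigma$ has eigenvalues
$$1\ge\lambda_1\ge\dots\ge\lambda_d>0,\qquad \Delta:=\lambda_k-\lambda_{k+1}>0 .$$
Let $\Delta_*$ be the smallest gap between *distinct* values among $\lambda_1,\dots,\lambda_{k+1}$. Repeated eigenvalues are allowed. Let $Q$ hold the last $d-k$ eigenvectors. The error of an orthonormal basis $U$ is $\|Q^\top U\|_F^2$.

**Definition 1.** A streaming algorithm keeps a rank-$k$ matrix $W_t\in\mathbb R^{d\times k}$, whose span is its estimate, and an auxiliary memory $m_t$ of any size. It updates them by measurable maps $(W_{t+1},m_{t+1})=\mathcal A_t(W_t,m_t,x_t)$. It is *coordinate-free* if, for every orthogonal $O\in\mathbb R^{d\times d}$,
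$$\mathcal A_t(W,m,x)=(W',m')\quad\Longrightarrow\quad\mathcal A_t(OW,m,Ox)=(OW',m').$$

The memory can hold singular values, inverse correlation matrices, accumulated gradient norms or random seeds. Methods that store further $d$-dimensional vectors, such as momentum terms, are outside the definition.

### 2.1 Related Work

Before the exact equivalence of Balzano (2022), Wang et al. (2018) found that Oja's algorithm and GROUSE have the same high-dimensional limit. Tripuraneni et al. (2018) matched Oja's algorithm with Riemannian SGD up to second-order terms. Balzano and Wright (2013) related GROUSE to a modified incremental SVD, and Hua et al. (1999) viewed several trackers as power methods. The general frameworks of Zhao et al. (2021) and Lessard and Udell (2025) concern algorithms that are linear in their oracle calls. Theorem 1 builds on Balzano's planar picture of the update and on the classical fact that an equivariant vector lies in the span of its arguments (see Villar et al., 2021).

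Near-optimal global rates for Oja's algorithm are due to Jain et al. (2016), Allen-Zhu and Li (2017) and Huang et al. (2021). Recent work treats gap-free bounds (Gu et al., 2026), averaging (Pham et al., 2026) and inference (Xu and Li, 2026). These results use scalar step sizes fixed in advance. In that setting they allow more general data than ours and have sharper dependence on $k$ and the spectrum. Henriksen and Ward (2019) point out that such analyses do not apply to adaptive step sizes. PAST has an asymptotic analysis through its mean ODE (Yang, 1996). The incremental SVD can fail on discrete distributions (Arora et al., 2013).

Staib et al. (2019) prove that preconditioned SGD escapes saddle points when the preconditioner is close to a Lipschitz function of the iterate. We know of no earlier global rate for arbitrary history-dependent matrix step sizes. Our proof uses the "improve or localize" principle of Jin et al. (2018) and monotone indefinite quadratic forms, as in Wojtkowski (2001). Its main step is inspired by the data-rate theorems of control theory (Nair and Evans, 2004), according to which stabilizing an unstable system requires information about its state.

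## 3 ALGORITHMS AND RESULT

For an orthonormal basis $U_t$, write $w_t=U_t^\top x_t$ and $r_t=x_t-U_tw_t$. We call
$$\mathcal T_t=(w_s,\|r_s\|)_{s\le t}$$
the *transcript*. We also write $u\wedge v=uv^\top-vu^\top$.

> **Algorithm 1** GROUSE with a vector gain
>
> Given $U_0$ with orthonormal columns, repeat for $t=0,1,\ldots$
> 1. Compute $w_t$ and $r_t$.
> 2. Choose a gain $h_t\in\mathbb R^k$ as a function of $\mathcal T_t$, and set $\theta_t=\|r_t\|\|h_t\|$.
> 3. Update
> $$U_{t+1}=\exp(r_t\wedge U_th_t)\,U_t=U_t+\frac{\sin\theta_t}{\theta_t}\,r_th_t^\top-\frac{1-\cos\theta_t}{\|h_t\|^2}\,U_th_th_t^\top. \tag{1}$$

The following algorithms are coordinate-free. Each starts from $W_0=U_0$ and uses rates $\eta_t\in(0,1)$.

- **GROUSE** (Balzano et al., 2010) is Algorithm 1 with $h_t=\eta_tw_t$.
- **Oja's algorithm** (Oja, 1982) orthonormalizes $U_t+\eta_tx_tw_t^\top$.
- **PGF** (Tang, 2019; Balzano, 2022) orthonormalizes $U_t+\eta_tr_tw_t^\top$.
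- **The incremental SVD** with forgetting factor $1-\eta_t$ (Levy and Lindenbaum, 2000) multiplies $[\sqrt{1-\eta_t}\,W_t,\ \sqrt{\eta_t}\,x_t]$ by its top $k$ right singular vectors, computed from its Gram matrix.
- **PAST** (Yang, 1995) starts from $S_0=I$ and, with $y_t=W_t^\top x_t$, sets
$$S_{t+1}=(1-\eta_t)S_t+\eta_ty_ty_t^\top,\qquad W_{t+1}=W_t+\eta_t(x_t-W_ty_t)y_t^\top S_{t+1}^{-1}.$$

**Theorem 1.** *Fix a coordinate-free algorithm, its initial state, and an orthonormal basis $U_0$ of $\operatorname{span}(W_0)$. There are gain functions for which Algorithm 1 satisfies $\operatorname{span}(U_t)=\operatorname{span}(W_t)$ for all $t$ and all data. Conversely, every instance of Algorithm 1 is coordinate-free.*

*If the new span depends on $W_t$ only through $\operatorname{span}(W_t)$, then $h_t$ is a scalar multiple of $w_t$ whenever $\theta_t<\pi/2$.*

*Proof.* We show by induction that $W_t=U_tL_t$, where $L_t$ and $m_t$ are functions of $\mathcal T_{t-1}$. Let $E=[\mathbf e_1,\dots,\mathbf e_k]$ hold the first $k$ standard basis vectors. Choose an orthogonal $O$ with $OE=U_t$ and $\|r_t\|O\mathbf e_{k+1}=r_t$. Then $W_{t+1}=OW'$, where
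$$(W',m_{t+1})=\mathcal A_t\big(EL_t,\ m_t,\ Ew_t+\|r_t\|\mathbf e_{k+1}\big)$$
is a function of $\mathcal T_t$.

Let $\mathcal S$ be the span of $E$ and $\|r_t\|\mathbf e_{k+1}$. The map equal to $I$ on $\mathcal S$ and $-I$ on $\mathcal S^\perp$ fixes the input, so it fixes $W'$. Thus $\operatorname{span}(W')\subseteq\mathcal S$.

If $r_t=0$, take $h_t=0$. Otherwise $\operatorname{span}(W')$ is a hyperplane in $\mathcal S$. Write its unit normal as $\cos\theta\,\mathbf e_{k+1}-\sin\theta\,Ev$ with $\|v\|=1$ and $\theta\in[0,\pi/2]$, and take $h_t=\theta v/\|r_t\|$. In both cases $E'=\exp(\|r_t\|\mathbf e_{k+1}\wedge Eh_t)E$ is an orthonormal basis of $\operatorname{span}(W')$, and $U_{t+1}=OE'$. Setting $L_{t+1}=E'^\top W'$ completes the induction. For the converse, use the transcript as memory.

For the last claim, take a unit $z\perp w_t$. Reflection along $Ez$ fixes the input span and sample, so it fixes the normal up to sign. The sign is positive because $\cos\theta>0$. Hence $h_t\perp z$. ∎

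So the equivalence of Oja's algorithm and GROUSE is forced by symmetry. Algorithms that use more than the span differ only in that their gain need not be parallel to $w_t$.

## 4 CONSEQUENCES OF EQUIVALENCE

### 4.1 Global convergence results

Some condition on the gain is needed, since Algorithm 1 includes methods that never move or that seek the minor subspace.

**Definition 2.** Fix rates $\eta_t$, a number $K\ge1$, and $k\times k$ matrices $H_t$ that are arbitrary measurable functions of $\mathcal T_{t-1}$. Step $t$ is *regular* if
$$H_t+H_t^\top\succeq I,\qquad\|H_t\|\le K,\qquad\|h_t-\eta_tH_tw_t\|\le K\eta_t^2(1+\|x_t\|^2)\|w_t\|. \tag{2}$$

Here $\eta_tH_t$ is the matrix step size. It need not be symmetric, and it may change completely from one step to the next.

**Theorem 2.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Let $\delta\in(0,1)$, and let $N\ge32$, $\eta>0$ and $T_0$ satisfy either*

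$$\text{(a)}\qquad N\ge\frac{kK\log(1/\eta)}{\lambda_d\Delta_*\delta},\qquad\eta\le\frac{N^{-C_1}}{d},\qquad T_0=\lceil N^{C_0}\eta^{-1}\rceil,$$

*or*

$$\text{(b)}\qquad N\ge\frac{kK\log(1/\eta)}{\lambda_d\Delta\delta},\qquad\eta\le\frac{N^{-C_1}}{d^2},\qquad T_0=\lceil N^{C_0}\eta^{-3/2}\rceil.$$

*Use the rates*
$$\eta_t=\frac{\eta}{1+\eta\Delta(t-T_0)_+/4}. \tag{3}$$
*Then for every coordinate-free algorithm, every initialization and every $n\ge T_0$,*
$$\mathbb P\left(\text{steps }0,\dots,n-1\text{ are regular and }\ \|Q^\top U_n\|_F^2>\frac{C_2K^2kd\,\eta_n}{\Delta^2\delta}\right)\le\delta .$$

For $n\ge2T_0$ the error bound is $O\big(K^2kd/(\Delta^3\delta n)\big)$. In case (a) we may take
$$T_0=d\cdot\operatorname{poly}(k,K,1/\lambda_d,1/\Delta_*,1/\delta,\log d).$$
With the other parameters fixed, the minimax error has order $\min(1,d/n)$ (Vu and Lei, 2013). The rate is therefore optimal in $d$ and $n$, and the burn-in is optimal in $d$ up to logarithms. Case (b) needs only the usual eigengap $\Delta$, at the price of a burn-in cubic in $d$.

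The theorem applies directly to AdaGrad-type and RMSProp-type rules. The gradient $r_tw_t^\top$ has Gram matrix $\|r_t\|^2w_tw_t^\top$, which is a function of the transcript. Any scalar, diagonal or full symmetric $H_t$ computed from past Gram matrices is admissible once its spectrum is clipped to $[1/2,K]$. The classical algorithms need no clipping.

**Theorem 3.** *There is an absolute constant $C_3$ with the following property. In the setting of Theorem 2 with $K=C_3/\lambda_d^2$, run GROUSE, Oja's algorithm, PGF, the incremental SVD or PAST with the rates (3), from any $U_0$. With probability at least $1-\delta$, all steps are regular. Hence, for each $n\ge T_0$, the error bound of Theorem 2 holds with probability at least $1-2\delta$.*

### 4.2 The role of symmetry

Condition (2) makes each step improve the objective on average, up to second-order terms. This alone does not give a polynomial convergence time.

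**Proposition 4.** *There are absolute constants $c,C>0$ such that the following holds for all large $k$. Let $d=k+1$, $\Sigma=\operatorname{diag}(1,\dots,1,\frac23,\frac13)$ and $\eta\le k^{-C}$. There are a starting point $U_0$ and a function $H(U)$, with $H+H^\top\succeq I$ and $\|H\|\le2$, such that update (1) with $h_t=\eta H(U_t)w_t$ satisfies*
$$\mathbb P\big(\|Q^\top U_t\|_F^2\ge\tfrac12\text{ for all }t\le e^{ck}/\eta\big)\ge1-e^{-ck}.$$

This rule looks at which side of a saddle point the iterate is on and pushes it back. A coordinate-free algorithm would have to infer that from the transcript. Within distance $\alpha$ of the saddle along a missing eigenvector, reflection symmetry cancels the first-order information, and each sample reveals only $O(\alpha^4)$ in squared Hellinger distance. Escape takes about $1/\eta$ steps. If $\alpha^4\ll\eta$, the step sizes are therefore nearly independent of the signs of the noise that drives the escape. Lemma 5 in the supplement makes this precise.

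## 5 DISCUSSION AND CONCLUSION

Coordinate-free streaming PCA algorithms are all instances of one algorithm, and those with regular steps share one global guarantee. To analyze a new method of this kind, it suffices to check (2).

The result has limits. The proof uses Gaussian data. The burn-in is polynomial in $1/\lambda_d$, and we have not optimized its exponents. For the incremental SVD and PAST, we treat the forgetting schedule (3) and not equal weighting of all samples. It would be interesting to remove the dependence on $\lambda_d$ under random initialization, and to determine whether the difference between cases (a) and (b) is necessary.

---

# Supplementary Material

**Conventions.** The letters $c,C$ denote absolute constants. We write $X\lesssim Y$ for $X\le N^cY$, and $X\ll Y$ for $X\le N^{-c}Y$ with $c$ sufficiently large. The constants $c_*$ (Lemma 6), $C_0$ and $C_1$ are chosen last, in that order, and the exponents hidden in $\lesssim$ do not depend on them. Both $\mathbb E_t$ and $\|\cdot\|_{L^p}$ are conditional on everything before $x_t$ is drawn. We drop the index $t$ within a single step.

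In Sections A and B we assume that (2) holds for *every* transcript. This loses nothing. Replace $H_t$ by $I$ whenever it violates a matrix condition, and then replace $h_t$ by $\eta_tH_tw_t$ whenever it violates the last condition. The result is an instance of Algorithm 1 that agrees with the original as long as the steps are regular.

Conditionally on the past at a stopping time, the rest of the run is again an instance of Algorithm 1. We may therefore restart the clock at such times.

## A GRADIENT CALCULATIONS

Define the compressed covariance, the gradient and the loss by
$$B_t=U_t^\top\Sigma U_t,\qquad G_t=\Sigma U_t-U_tB_t=\mathbb E_t[r_tw_t^\top],\qquad\ell_t=\sum_{i\le k}\lambda_i-\operatorname{tr}B_t\in[0,k].$$
Since $\eta_td\le1$, condition (2) gives, for $p\le16$,
$$\|h\|_{L^p}\le CK\eta_t\sqrt k,\qquad\|h-\eta_tHw\|_{L^p}\le CK\eta_t^2d\sqrt k,\qquad\|\theta\|_{L^p}\le CK\eta_t\sqrt{kd}. \tag{4}$$

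**Lemma 1.** *With $\kappa=CK^2kd$,*
$$\mathbb E_t\ell_{t+1}\le\ell_t-\eta_t\|G_t\|_F^2+\kappa\eta_t^2. \tag{5}$$
*Also $\|\mathbb E_tU_{t+1}-U_t\|_F\lesssim\eta_t\|G_t\|_F+\eta_t^2d$ and $\mathbb E_t\|U_{t+1}-U_t\|_F^2\lesssim\eta_t^2d$.*

*Proof.* By (1), the matrices $U_{t+1}-U$ and $U_{t+1}-U-rh^\top$ have rank at most one, and norms at most $\theta$ and $\theta^2/2$. Hence $\ell_t-\ell_{t+1}\ge2r^\top Gh-\theta^2$. The main term satisfies
$$2\eta_t\,\mathbb E_t[r^\top GHw]=2\eta_t\operatorname{tr}(GHG^\top)\ge\eta_t\|G\|_F^2 .$$
Since $\operatorname{Cov}(r)\preceq I$, we have $\|\mathbb E_t[r(h-\eta_tHw)^\top]\|_F\le\|h-\eta_tHw\|_{L^2}$. All three claims now follow from (4) and $\|G\|_F\le\sqrt k$. ∎

Let $B^\perp$ be the compression of $\Sigma$ to $\operatorname{span}(U)^\perp$. By Weyl's inequality, the eigenvalues of $B\oplus B^\perp$ can be labelled $\mu_1,\dots,\mu_d$ so that $|\mu_i-\lambda_i|\le\|G\|$.

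**Lemma 2.**

1. *$\ell\ge\Delta\|Q^\top U\|_F^2$.*
2. *If $\ell\le\Delta/4$, then $\|G\|_F^2\ge\Delta\ell/2$.*
3. *If $\|G\|\le\Delta/4$ and $\|G\|_F^2<\Delta\ell/2$, then some label $j\le k$ belongs to $B^\perp$ and some label above $k$ belongs to $B$.*

*Proof.* Part 1 follows by expanding $\operatorname{tr}B$ in the eigenbasis of $\Sigma$.

Suppose that $\lambda_{\min}(B)-\lambda_{\max}(B^\perp)\ge\Delta/2$. Write the projector onto the top eigenspace in blocks $P_{ij}$ with respect to $\operatorname{span}(U)$ and its complement. Put $s=\operatorname{tr}P_{22}=\operatorname{tr}(I-P_{11})$, and note that $\|P_{21}\|_F^2\le s$. Then
$$\ell\le-\operatorname{tr}B(I-P_{11})+\operatorname{tr}B^\perp P_{22}+2\|G\|_F\sqrt s\le-\tfrac{\Delta}{2}s+2\|G\|_F\sqrt s\le\tfrac2\Delta\|G\|_F^2 .$$
The supposition holds if $\|G\|\le\Delta/4$ and $B$ carries the labels $1,\dots,k$. This proves part 3. It also holds if $\ell\le\Delta/4$, because interlacing and the traces give $\lambda_{\min}(B)\ge\lambda_k-\ell$ and $\lambda_{\max}(B^\perp)\le\lambda_{k+1}+\ell$. This proves part 2. ∎

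Write $\operatorname{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, and $p_\Gamma$ for the density of $\mathcal N(0,\Gamma)$.

**Lemma 3.** *Let $\Gamma\succeq\lambda_dI$. Whenever the densities are defined,*
$$\operatorname{Hel}(p_{\Gamma+X},p_\Gamma)\lesssim\|X\|_F,\qquad\operatorname{Hel}\big(\tfrac12p_{\Gamma+X}+\tfrac12p_{\Gamma-X},\,p_\Gamma\big)\lesssim\|X\|_F^2 .$$

*Proof.* Let $\Xi=\Gamma^{-1/2}X\Gamma^{-1/2}$. Since $\operatorname{Hel}\le\sqrt2$, we may assume $\|\Xi\|_F\le1/2$. Gaussian integration shows that the two $\chi^2$ divergences from $p_\Gamma$ are
$$\det(I-\Xi^2)^{-1/2}-1\quad\text{and}\quad\tfrac12\det(I-\Xi^2)^{-1/2}+\tfrac12\det(I+\Xi^2)^{-1/2}-1 .$$
These are at most $C\|\Xi\|_F^2$ and $C\|\Xi\|_F^4$, and $\operatorname{Hel}^2\le\chi^2$. ∎

**Lemma 4.** *Let $\nu$ be a unit vector, and let the vector-valued function $\phi$ be invariant under the reflection $R=I-2\nu\nu^\top$. For every real $\lambda$,*
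$$\|\mathbb E[\phi(x)\,\nu^\top x]\|\lesssim\|\Sigma\nu-\lambda\nu\|\,\|\phi\|_{L^4}.$$

*Proof.* The function $\psi(x)=\phi(x)\nu^\top x$ is odd under $R$, so $2\mathbb E\psi=\int\psi\,(p_\Sigma-p_{R\Sigma R})$. By Cauchy–Schwarz, $\|\mathbb E\psi\|\le\|\psi\|_{L^2}\operatorname{Hel}(p_\Sigma,p_{R\Sigma R})$. Apply Lemma 3 with $\|\Sigma-R\Sigma R\|_F\le3\|\Sigma\nu-\lambda\nu\|$. ∎

**The overlap equation.** Suppose $\eta_t=\eta$. Fix a unit vector $e$ and $\lambda\in[0,1]$, and put $f=\Sigma e-\lambda e$ and $a_t=U_t^\top e$. Then
$$a_{t+1}=a_t+\eta H_t\big[(\lambda I-B_t)a_t+U_t^\top f\big]+\zeta_t+\xi_t, \tag{6}$$
where $\xi_t=(U_{t+1}-\mathbb E_tU_{t+1})^\top e$ is a martingale difference with $\|\xi_t\|_{L^2}\lesssim\eta$, and
$$\|\zeta_t\|\lesssim\eta^2d\,(\|a_t\|+\|f\|),\qquad\|\xi_t-\eta H_tw_t\,e^\top r_t\|_{L^2}\lesssim\eta\,(\eta d+\|a_t\|+\|f\|). \tag{7}$$

To see this, put $\phi=\frac{\sin\theta}\theta h-\eta Hw$, so that $\|\phi\|_{L^4}\lesssim\eta^2d$ by (4). By (1),
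$$a_{t+1}-a_t=(\eta Hw+\phi)\,e^\top r+O(\theta^2\|a_t\|).$$
The bracket in (6) equals $\mathbb E_t[w\,e^\top r]=G^\top e$. Moreover $e^\top r=(e-Ua)^\top x$, and reflection along $e-Ua$ preserves $w$ and $\|r\|$, hence $\phi$. Since $\|(\Sigma-\lambda I)(e-Ua)\|\le\|f\|+\|a\|$, Lemma 4 gives the bound on $\zeta_t$. The bounds on $\xi_t$ follow from the same expansion.

## B THEORETICAL DETAILS

Set $T=\lceil N^3/\eta\rceil$, so that $1\le\eta T\lesssim1$. In Sections B.1 and B.2 the rate is constantly $\eta$. We repeatedly use Doob's inequality in this form: over $O(T)$ steps, a martingale with increments of $L^2$ norm at most $s$ has expected maximum norm $\lesssim s/\sqrt\eta$.

Fix $\varepsilon\in[\eta d,1]$. The run is *stalled* on an interval if $\eta\sum_t\|G_t\|_F^2\le\varepsilon$ there. Let $\sigma$ be the first $t$ for which the run is not stalled on $[0,t]$. By Cauchy–Schwarz and Lemma 1,
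$$\eta\sum_{t<\min(\sigma,3T)}\|G_t\|_F\lesssim\sqrt\varepsilon,\qquad\mathbb E\max_{t\le\min(\sigma,3T)}\|U_t-U_0\|_F\lesssim\sqrt\varepsilon. \tag{8}$$

### B.1 A missing direction cannot stay missing

**Lemma 5.** *Suppose $\alpha\ge\sqrt\eta$, $\alpha^4\ll\eta$ and $\alpha^2\varepsilon\ll\eta$. Let $e\perp U_0$ be a unit vector and let $\lambda\in[0,1]$ satisfy*
$$\|\Sigma e-\lambda e\|\le\alpha,\qquad\lambda-\lambda_{\min}(B_0)\ge\Delta/2 .$$
*Let $\mathcal E$ be the event that the run is stalled on $[0,T)$ and $\|U_t^\top e\|\le\alpha$ for all $t\le T$. Then $\mathbb P(\mathcal E)\le0.96$.*

*Proof.* Keep the notation $f,a_t$ of (6), and let $F=I-2ee^\top$. The even and odd parts of a matrix are $X^{\rm ev}=(X+FXF)/2$ and $X^{\rm od}=(X-FXF)/2$.

**Step 1: a frame in which the iterate stays orthogonal to $e$.** We factor $U_t=D_tV_t$, with $D_t$ orthogonal and $V_t\perp e$. Start from $D_0=I$ and $V_0=U_0$. Put
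$$y_t=D_t^\top x_t,\qquad\chi_t=e^\top y_t,\qquad\rho_t=(I-V_tV_t^\top-ee^\top)y_t,\qquad\nu_t=D_te .$$
Then $w_t=V_t^\top y_t$, $D_t^\top r_t=\rho_t+\chi_te$ and $\nu_t\perp U_t$. With $X=\rho_t\wedge V_th_t$ and $Y=\chi_t\,e\wedge V_th_t$, define
$$V_{t+1}=\exp(X)V_t,\qquad D_{t+1}=D_t\exp(X+Y)\exp(-X). \tag{9}$$
This preserves the factorization by (1), and $V_{t+1}\perp e$ because $Xe=0$.

The orthogonal matrix $\Phi(s)=\exp(s(X+Y))\exp(-sX)$ satisfies $\Phi'=\Phi\exp(sX)Y\exp(-sX)$. Integrating gives
$$D_{t+1}=D_t(I+\chi_t\,e\wedge v_t+R_t),\qquad v_t=\int_0^1\exp(sX)V_th_t\,ds\perp e,\qquad\|R_t\|_F\le\chi_t^2\|h_t\|^2. \tag{10}$$
By (4), we have $\|\chi_tv_t\|_{L^2}\lesssim\eta$, $\mathbb E_t\|R_t\|_F\lesssim\eta^2$ and $\|v_t-\eta V_tH_tw_t\|_{L^4}\lesssim\eta^2d$.

Let $\tau_1$ be the first time at which $t=T$, $t=\sigma$, $\|a_t\|>\alpha$, or $\|D_t-I\|_F>\alpha/\sqrt\varepsilon$. Both $v_t$ and $w_t$ are invariant under reflection of $x_t$ along $\nu_t$. Also $\mathbb E_t[\chi_tw_t]=G_t^\top\nu_t$, and $\|G_t^\top e\|\le2\alpha$ for $t<\tau_1$. For such $t$, Lemma 4 gives
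$$\|\mathbb E_t[\chi_tv_t]\|\lesssim\eta\alpha+\eta(\|G_t\|+\eta d)\|\nu_t-e\| .$$
By (8), the sum of these drifts over $t<\tau_1$ is $\lesssim\alpha$. So (10) yields
$$\mathbb E\max_{t\le\tau_1}\|D_t-I\|_F\lesssim\alpha+\sqrt\eta+\eta\lesssim\alpha .$$
Choose $c_1$ so that this maximum is at most $N^{c_1}\alpha$ with probability at least $0.99$. The hypotheses imply $\varepsilon\ll1$, so $N^{c_1}\alpha<\alpha/\sqrt\varepsilon$. Define $\tau_2\le\tau_1$ by also stopping when $\|D_t-I\|_F>N^{c_1}\alpha$.

Since $e\wedge v_t$ is odd,
$$D_{t+1}^{\rm ev}-D_t^{\rm ev}=\chi_tD_t^{\rm od}(e\wedge v_t)+(D_tR_t)^{\rm ev}.$$
Before $\tau_2$ we have $\|D_t^{\rm od}\|_F\lesssim\alpha$. The same estimates therefore give
$$\mathbb E\max_{t\le\tau_2}\|D_t^{\rm ev}-I\|_F\lesssim\alpha^2+\alpha\sqrt\eta+\eta\lesssim\alpha^2 .$$
Define $\tau\le\tau_2$ by also stopping when $\|D_t^{\rm ev}-I\|_F>N^{c_2}\alpha^2$ or $\|U_t-U_0\|_F>N^{c_2}\sqrt\varepsilon$. For large $c_2$, Markov's inequality and (8) give
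$$\mathbb P(\mathcal E\cap\{\tau<T\})\le0.03. \tag{11}$$

**Step 2: the symmetrized samples are almost i.i.d.** The conditional covariance of $y_t$ is $\Sigma_t=D_t^\top\Sigma D_t$. Expand it in $D_t-I$ and use $\|\Sigma^{\rm od}\|_F\le2\alpha$. For $t<\tau$ this gives
$$\|\Sigma_t^{\rm od}\|_F\lesssim\alpha,\qquad\|\Sigma_t^{\rm ev}-\Sigma^{\rm ev}\|_F\lesssim\alpha^2. \tag{12}$$

For $t<\tau$, write $p=p_{\Sigma_t}$. Using extra randomness, set $\tilde y_t=Fy_t$ with probability $\frac12(1-p(Fy_t)/p(y_t))_+$, and $\tilde y_t=y_t$ otherwise. The conditional density of $\tilde y_t$ is then $\frac12p_{\Sigma_t}+\frac12p_{F\Sigma_tF}$. By Lemma 3, a flip has conditional probability $\lesssim\alpha$. For $t\ge\tau$, draw $\tilde y_t$ afresh from $\mathcal N(0,\Sigma^{\rm ev})$.

By (12) and both parts of Lemma 3, the conditional law of each $\tilde y_t$ is within squared Hellinger distance $\lesssim\alpha^4$ of $\mathcal N(0,\Sigma^{\rm ev})$. By convexity this remains true when we condition only on the earlier $\tilde y_s$. Multiplying Hellinger affinities gives
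$$\operatorname{TV}\big(\operatorname{law}(\tilde y_0,\dots,\tilde y_{T-1}),\ \mathcal N(0,\Sigma^{\rm ev})^{\otimes T}\big)\le N^c\sqrt{T\alpha^4}\le0.01. \tag{13}$$

**Step 3: a linear system driven by these samples.** The quantities $w_t$, $\|r_t\|$ and $\rho_t$ are functions of $(V_t,y_t)$ that do not change when $y_t$ is replaced by $Fy_t$. The gain $h_t$ and the matrix $H_t$ are functions of the transcript. This is where we use that the algorithm is coordinate-free.

We can therefore run the recursion for $V_t$ in (9) on the sequence $\tilde y$ alone. Call the results $\hat V_t,\hat w_t,\hat H_t$. They equal $V_t,w_t,H_t$ for $t<\tau$, and they do not depend on the signs of $\hat\chi_s=e^\top\tilde y_s$. With $J=\lambda I-B_0$, define
$$\hat a_0=0,\qquad\hat a_{t+1}=(I+\eta\hat H_tJ)\hat a_t+\eta\hat H_tU_0^\top f+\eta\hat H_t\hat w_t\hat\chi_t .$$
Let $\Psi_{t,s}=(I+\eta\hat H_{t-1}J)\cdots(I+\eta\hat H_sJ)$ and $M=\max_{s\le t\le T}\|\Psi_{t,s}\|$. We claim that always
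$$M\ge1/\eta. \tag{14}$$

Let $\gamma\ge\Delta/2$ be the top eigenvalue of $J$. Let the columns of $Z_0$ be the eigenvectors of $J$ with positive eigenvalues, scaled so that $Z_0^\top JZ_0=I$. Put $Z_t=\Psi_{t,0}Z_0$ and $P_t=Z_t^\top JZ_t$. Since $\eta K^2\le1/2$, condition (2) gives
$$\tfrac\eta2Z_t^\top J^2Z_t\preceq P_{t+1}-P_t\preceq3K\eta\,Z_t^\top J^2Z_t .$$
Thus $P_t\succeq I$, and the range of $Z_t$ projects bijectively onto the positive eigenspace of $J$. Pick $z$ in this range whose projection is a top unit eigenvector. Then $\|Jz\|^2\ge\gamma^2$ and $z^\top Jz\le\gamma$. It follows that $\det P_{t+1}\ge(1+\eta\gamma/2)\det P_t$, and so
$$\|P_T\|\ge\exp\big(\eta T\Delta/(8k)\big)\ge\eta^{-4}.$$
On the other hand, $\|JZ_0\|\le1$ and $JZ_t=JZ_0+\eta\sum_{s<t}J\Psi_{t,s+1}\hat H_sJZ_0$. Hence $\|JZ_t\|\lesssim M$ and $\|P_T\|\lesssim M^2$. Since $\eta\ll1$, this proves (14).

**Step 4: the linear system escapes.** In this step, suppose that $\tilde y$ has the i.i.d. law in (13). Then $e$ is an eigenvector of its covariance, so $\hat\chi_s$ is independent of the rest of $\tilde y_s$. The vectors $b_s=\hat H_s\hat w_s\hat\chi_s$ therefore satisfy $\mathbb E_s[b_sb_s^\top]\succeq\lambda_d^2I/4$. With probability at least $0.99$,
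$$\max_{t\le T}\Big\|\sum_{s<t}(b_sb_s^\top-\mathbb E_s[b_sb_s^\top])\Big\|\lesssim\eta^{-1/2}. \tag{15}$$

Condition on everything except the signs of the $\hat\chi_s$. This determines $\Psi$, $M$ and the event (15), and it leaves the signs independent and fair. Choose $s_*\le t_*$ and a unit $u$ with $\|\Psi_{t_*,s_*}^\top u\|=M$, and put $u_s=\Psi_{t_*,s+1}^\top u$. Then
$$u^\top\hat a_{t_*}=\text{constant}+\eta\sum_{s<t_*}u_s^\top b_s,$$
and the last sum is a Rademacher sum.

We have $\|u_{s_*-1}\|=M$, $\|u_{t_*-1}\|=1$ and $\|u_s-u_{s-1}\|\le\eta KM$. So at least $\lfloor1/(2\eta K)\rfloor$ indices in the sum have $\|u_s\|\ge M/2$. On the event (15), summation by parts gives
$$\sum_{s<t_*}(u_s^\top b_s)^2\ge\frac{\lambda_d^2}4\sum_{s<t_*}\|u_s\|^2-N^cM^2\eta^{-1/2}\gtrsim M^2/\eta .$$
By the Paley–Zygmund inequality and symmetry, a constant plus a Rademacher sum has modulus at least half the standard deviation with probability at least $3/32$. Note that $0.99\cdot3/32>0.09$. Returning to the true law of $\tilde y$ through (13), we obtain
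$$\mathbb P\Big(\max_{t\le T}\|\hat a_t\|\ge N^{-c_3}\sqrt\eta\,M\Big)\ge0.08 \tag{16}$$
for an absolute constant $c_3$.

**Step 5: comparison with the true overlap.** For $t<\tau$, equation (6) gives
$$a_{t+1}-\hat a_{t+1}=(I+\eta H_tJ)(a_t-\hat a_t)+\psi_t,$$
$$\psi_t=\eta H_t\big[(B_0-B_t)a_t+(U_t-U_0)^\top f\big]+\zeta_t+(\xi_t-\eta H_tw_t\hat\chi_t).$$
The first two terms of $\psi_t$ have norm $\lesssim\eta\alpha\sqrt\varepsilon$. The last is a martingale difference, because the conditional law of $\tilde y_t$ is invariant under $F$. Its $L^2$ norm is $\lesssim\eta(\eta d+\alpha^{1/4})$. This follows from (7), the identity $e^\top r_t=\chi_t+(e-\nu_t)^\top r_t$, and Hölder's inequality on the event of a flip.

Let $\beta_t=\sum_{s<t}\psi_s$. With probability at least $0.99$,
$$\max_{t\le\tau}\|\beta_t\|\lesssim\alpha\sqrt\varepsilon+\sqrt\eta\,(\eta d+\alpha^{1/4}),$$
and by the hypotheses the right side is $\ll\sqrt\eta$. For $t\le\tau$ we have
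$$a_t-\hat a_t=\beta_t+\eta\sum_{s<t}\Psi_{t,s+1}H_sJ\beta_s .$$
Hence, with probability at least $0.99$,
$$\max_{t\le\tau}\|a_t-\hat a_t\|\le\tfrac12N^{-c_3}\sqrt\eta\,M. \tag{17}$$

Suppose that $\tau=T$ and that the events in (16) and (17) both occur. By (14), some $t$ has $\|a_t\|\ge\frac12N^{-c_3}\eta^{-1/2}>1$, which is impossible. Together with (11), this gives $\mathbb P(\mathcal E)\le0.03+0.92+0.01$. ∎

### B.2 Every window makes progress

**Lemma 6.** *Let $\varepsilon=N^{-c_*}$ in case (a) and $\varepsilon=N^{-c_*}\sqrt\eta$ in case (b), where $c_*$ is a large absolute constant. Put $\ell_*=\delta\Delta/32$. From any starting point, the probability that the run is stalled on $[0,4T)$ with $\ell_t>\ell_*$ throughout is at most $0.98$.*

*Proof.* For large $C_1$ we have $\varepsilon\ge\eta d$. On the event in question, some $t<T$ has $\|G_t\|_F^2\le\varepsilon$. Restart the clock at the first such time. It suffices to bound the probability of a stall on $[0,3T)$ when $\|G_0\|_F^2\le\varepsilon$ and $\ell_0>\ell_*$.

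Part 3 of Lemma 2 provides a label $j\le k$ belonging to $B_0^\perp$, and it gives $\lambda_{\min}(B_0)\le\lambda_{k+1}+\sqrt\varepsilon$. By (8), outside an event of probability $0.01$, a stall implies
$$\max_{t\le3T}\|U_t-U_0\|_F\le N^{c_4}\sqrt\varepsilon. \tag{18}$$

**Case (b).** Let $e\perp U_0$ be a unit eigenvector of $B_0^\perp$ with eigenvalue $\lambda=\mu_j$. Then $\|\Sigma e-\lambda e\|=\|G_0^\top e\|\le\sqrt\varepsilon$. Take $\alpha=N^{c_4}\sqrt\varepsilon$, so that (18) implies $\|U_t^\top e\|\le\alpha$. For large $c_*$ the hypotheses of Lemma 5 hold. A stall thus has probability at most $0.97$.

**Case (a).** We first show that a stall forces some overlap down to the noise level $\sqrt\eta$ on the middle interval $[T,2T]$.

Let $\lambda=\lambda_j$, and let $\mathcal L$ be its eigenspace, which has dimension at most $k$. Form $J$ from $\lambda I-B_0$ by replacing each eigenvalue $\lambda-\mu_i$ with $\lambda-\lambda_i$. The nonzero eigenvalues of $J$ have modulus in $[\Delta_*,1]$. Since $B_0$ lacks the label $j$, we have $\dim\ker J<\dim\mathcal L$. At time $T$ we can therefore choose a unit $e'\in\mathcal L$ with $U_T^\top e'\perp\ker J$.

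Equation (6) holds simultaneously for all unit vectors in $\mathcal L$, with $f=0$. We use it for $e'$, writing $a_t=U_t^\top e'$ and $\beta_t=\sum_{s<t}\xi_s$. The noise is linear in $e'$. Doob's inequality on a basis of $\mathcal L$ thus gives $\max_{t\le3T}\|\beta_t\|\lesssim\sqrt\eta$ with probability at least $0.99$.

Assume this bound and (18). Then $z_t=a_t-\beta_t$ has norm at most $2$, and
$$z_{t+1}-z_t=\eta H_tJz_t+\eta b_t,\qquad\|b_t\|\lesssim\sqrt\varepsilon\|z_t\|+\sqrt\eta. \tag{19}$$
By (2), the quantity $q_t=z_t^\top Jz_t$ satisfies
$$q_{t+1}-q_t\ge\eta\big(\tfrac12\|Jz_t\|^2-5\|b_t\|^2\big),\qquad|q_t|\le\|Jz_t\|^2/\Delta_* .$$

Introduce the weights $\omega_t=(1-\eta\Delta_*/8)^{\operatorname{dist}(t,[T,2T])}$, and let $Z=\max_{t<3T}\omega_t\|z_t\|^2$. We have $\omega_0,\omega_{3T-1}\le\eta$ and $|\omega_t-\omega_{t-1}|\le\eta\Delta_*\omega_t/4$. Summation by parts gives
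$$\sum_{t<3T}\omega_t(q_{t+1}-q_t)\le8\eta+\frac\eta4\sum_{t<3T}\omega_t\|Jz_t\|^2 .$$
Comparing with the lower bound on $q_{t+1}-q_t$ yields
$$\eta\sum_{t<3T}\omega_t\|Jz_t\|^2\lesssim\eta+\varepsilon Z. \tag{20}$$

For $s$ between $t$ and $T$ we have $\omega_s\ge\omega_t$. So (19), (20) and Cauchy–Schwarz give
$$\omega_t\|z_t-z_T\|^2\lesssim\eta+\varepsilon Z\qquad(t<3T).$$
By (20), some $t\in[T,2T]$ has $\|Jz_t\|^2\lesssim\eta+\varepsilon Z$, so the same bound holds at $t=T$. The component of $z_T$ in $\ker J$ has norm at most $\|\beta_T\|$. Altogether $Z\lesssim\eta+\varepsilon Z$, and hence $Z\lesssim\eta$ for large $c_*$.

We have shown that $\|U_t^\top e'\|\le\alpha/3$ on $[T,2T]$, where $\alpha=N^{c_5}\sqrt\eta$ and $c_5$ does not depend on $c_*$.

Now condition on any past at time $T$ for which $\|U_T^\top e'\|\le\alpha/3$ and $\|U_T-U_0\|_F\le N^{c_4}\sqrt\varepsilon$. Let $e$ be the normalized projection of $e'$ onto $\operatorname{span}(U_T)^\perp$. Then $\|e-e'\|\le2\alpha/3$, so $\|\Sigma e-\lambda e\|\le\alpha$. Also $\lambda-\lambda_{\min}(B_T)\ge\Delta/2$. For large $c_*$ and $C_1$, Lemma 5 applies from time $T$. Outside our two exceptional events, a stall implies its event $\mathcal E$. A stall thus has probability at most $0.96+0.02$. ∎

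### B.3 Proof of Theorem 2

We have $\sum_t\eta_t^2\le\eta^2(T_0+1)+4\eta/\Delta$. In both cases, taking $C_1$ large after $C_0$ gives
$$d\sum_t\eta_t^2\ll1,\qquad\text{and in particular}\qquad\kappa\sum_t\eta_t^2\le\ell_* . \tag{21}$$
Summing (5) gives $\mathbb E\sum_t\eta_t\|G_t\|_F^2\le k+1$.

*Reaching a neighborhood of the optimum.* Let $\tau_*$ be the first time with $\ell_t\le\ell_*$. The interval $[0,T_0/2]$ contains $m=\lfloor T_0/(8T)\rfloor$ disjoint windows of length $4T$. By Lemma 6, a window that starts no later than $\tau_*$ has conditional probability at least $0.02$ of containing $\tau_*$ or not being stalled. At most one window contains $\tau_*$, and the expected number that are not stalled is at most $(k+1)/\varepsilon$. Therefore
$$0.02\,m\,\mathbb P(\tau_*>T_0/2)\le1+(k+1)/\varepsilon .$$
For large $C_0$ this gives $\mathbb P(\tau_*>T_0/2)\le\delta/4$.

*Staying there.* By (5), the process $\ell_t+\kappa\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. At time $\tau_*$ it is at most $2\ell_*$. The probability that $\ell_t$ later exceeds $\Delta/4$ is thus at most $8\ell_*/\Delta=\delta/4$.

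*The rate.* For $t\ge T_0/2$, let
$$u_t=\mathbb E\big[\ell_t\,\mathbf 1\{\ell_s\le\Delta/4\text{ for all }T_0/2\le s\le t\}\big].$$
By (5) and part 2 of Lemma 2,
$$u_{t+1}\le(1-\eta_t\Delta/2)u_t+\kappa\eta_t^2 .$$
The constant phase gives $u_{T_0}\le\exp(-\eta\Delta\lfloor T_0/2\rfloor/2)+2\kappa\eta/\Delta\le4\kappa\eta/\Delta$. After $T_0$ we have $\eta_{t+1}\ge\eta_t(1-\eta_t\Delta/4)$, so induction gives $u_n\le4\kappa\eta_n/\Delta$. Markov's inequality at level $\delta/2$ and part 1 of Lemma 2 finish the proof. ∎

## C THE CLASSICAL ALGORITHMS

*Proof of Theorem 3.* By the $\chi^2$ tail bound, outside an event of probability $2\sum_t\eta_t^3\le\delta/2$, every $t$ satisfies
$$\|x_t\|^2\le2d+9\log(1/\eta_t),\qquad\|w_t\|^2\le2k+9\log(1/\eta_t).$$
These bounds imply
$$\eta_t(1+\|x_t\|^2)(1+\|w_t\|^2)\lesssim\eta d\ll1. \tag{22}$$

If an algorithm moves to the span of $U+rg^\top$, its gain is $h=g\arctan(\|r\|\|g\|)/(\|r\|\|g\|)$. Hence $\|h-g\|\le\|r\|^2\|g\|^3$. By (22), it suffices to verify (2) for $g$, up to an absolute constant in $K$.

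GROUSE is regular with $H=I$. So are PGF, where $g=\eta_tw$, and Oja's algorithm, where $g=\eta_tw/(1+\eta_t\|w\|^2)$.

For the incremental SVD, put $S_t=U_t^\top W_tW_t^\top U_t$ and $y_t=w_t$. For PAST, $S_t$ and $y_t$ are as in Section 3. Let $\tau$ be the first time at which the spectrum of $S_t$ leaves $[\lambda_d/2,3/2]$ or, for PAST, $\|W_t^\top W_t-I\|>\lambda_d/100$. We check that the steps before $\tau$ are regular, and then that $\tau=\infty$.

*Incremental SVD.* In the basis $[U,r/\|r\|]$, the matrix $(1-\eta_t)WW^\top+\eta_txx^\top$ is
$$\begin{pmatrix}A&\eta_t\|r\|w\\ \eta_t\|r\|w^\top&\eta_t\|r\|^2\end{pmatrix},\qquad A=(1-\eta_t)S+\eta_tww^\top .$$
Its smallest eigenvalue $\mu$ lies in $[0,\eta_t\|r\|^2]$, with eigenvector $(-\eta_t\|r\|(A-\mu I)^{-1}w,\ 1)$. The new span is the orthogonal complement of this eigenvector, so
$$g=\eta_t(A-\mu I)^{-1}w .$$
Since $\|A-\mu I-S\|\le C\eta_t(1+\|x\|^2)$, the step is regular with $H=S^{-1}$.

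By (1), $\|U_{t+1}^\top U-I\|\le\theta^2$ and $\|U_{t+1}^\top x-w\|\le\theta\|x\|$, where $\theta\lesssim\eta_t\|x\|\|w\|$. Compressing the matrix above to $U_{t+1}$ gives
$$S_{t+1}=(1-\eta_t)S_t+\eta_ty_ty_t^\top+\eta_tE_t,\qquad\|E_t\|\lesssim\eta d. \tag{23}$$

*PAST.* Here (23) holds with $E_t=0$. Write $W=UL$ as in Theorem 1, so that $y=L^\top w$, and put $\gamma=\eta_tS_{t+1}^{-1}y$. Then $W_{t+1}=UL'+r\gamma^\top$ with $L'=L+(w-Ly)\gamma^\top$. Thus $g=(L')^{-\top}\gamma$. Moreover,
$$\|L'-L\|\le C\eta_t\|w\|^2,\qquad\|S_{t+1}^{-1}-S^{-1}\|\le C\eta_t(1+\|w\|^2)/\lambda_d^2 .$$
So the last condition in (2) holds with
$$H=L^{-\top}S^{-1}L^\top=(LL^\top)^{-1}LS^{-1}L^\top .$$
This matrix is within $0.03$ of $LS^{-1}L^\top$, whose spectrum lies in $[0.66,\,2.02/\lambda_d]$. The step is therefore regular.

Put $\Gamma_t=W_t^\top W_t-I$. Expanding the update and using $I-\gamma y^\top=(1-\eta_t)S_{t+1}^{-1}S_t$ gives
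$$S_{t+1}\Gamma_{t+1}S_{t+1}=(1-\eta_t)^2S_t\Gamma_tS_t+\eta_t^2(\|x\|^2-\|y\|^2)yy^\top .$$
Since $\Gamma_0=0$, (22) implies $\|S_t\Gamma_tS_t\|\lesssim\eta d$ for all $t\le\tau$.

*The stopping time is infinite.* Before $\tau$, the spectrum of $\mathbb E_t[y_ty_t^\top]$ lies in $[0.99\lambda_d,1.01]$. By (21) and Doob's inequality, the martingale
$$\sum_{s<\min(t,\tau)}\eta_s(y_sy_s^\top-\mathbb E_s[y_sy_s^\top])$$
has norm at most $\lambda_d/10$ for all $t$, with probability at least $1-\delta/2$. When we unroll (23), summation by parts bounds its contribution by $\lambda_d/5$.

So for $t\le\tau$, the matrix $S_t$ is within $\lambda_d/4$ of a convex combination of $I$ and the matrices $\mathbb E_s[y_sy_s^\top]$. Its spectrum therefore lies in $[\lambda_d/2,3/2]$. For PAST it follows that $\|\Gamma_t\|\lesssim\eta d\ll\lambda_d$. Hence $\tau=\infty$. ∎

## D COORDINATE-DEPENDENT STEP SIZES

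*Proof of Proposition 4.* Write the unit normal of $\operatorname{span}(U)$ as $\nu=(s,\nu_k,u)$ with $s\in\mathbb R^{k-1}$. The error is $1-u^2$. Put
$$X=\frac{\|s\|^2}{\eta(k-1)}-1,\qquad Y=\frac u{\sqrt{\eta(k-1)}},\qquad\mathcal V=X^2+Y^2,$$
and start at $\mathcal V=0$. It suffices to keep $\mathcal V\le1/4$. In that region take
$$H(U)=U^\top AU,\qquad A=I+\operatorname{sign}(u)\,\mathbf e_d\,(s/\|s\|,0,0)^\top,$$
and elsewhere take $H=I$. Then $H+H^\top\succeq I$ and $\|H\|\le2$.

Primes denote values after one step, and $\tilde O$ hides polynomial factors in $k$. With $P=UU^\top$, update (1) gives
$$\nu'=\nu-\eta(\nu^\top x)PAPx+O(\eta^2\|x\|^4).$$
While $\mathcal V\le1/4$ we have $\nu=\pm\mathbf e_k+\tilde O(\sqrt\eta)$ and $P\Sigma\nu=\frac13(s,0,-u)+\tilde O(\eta)$. The leading part of $\nu'-\nu$ is $\mp\eta x_kA(x-x_k\mathbf e_k)$, where $x_k$ is the $k$th coordinate of the sample. It follows that
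$$\mathbb E[X'-X]=-\tfrac23\eta X+\tilde O(\eta^{3/2}),\qquad\mathbb E[Y'-Y]=\tfrac\eta3\big(Y-\operatorname{sign}(Y)\sqrt{1+X}\big)+\tilde O(\eta^{3/2}),$$
and that both increments have $L^4$ norm at most $C\sqrt{\eta/k}$. Since $|Y|\le1/2$ and $\sqrt{1+X}\ge0.7$,
$$\mathbb E[\mathcal V'-\mathcal V]\le-\eta\mathcal V/4+C\eta/k,\qquad\mathbb E(\mathcal V'-\mathcal V)^2\le C\eta\mathcal V/k+C\eta^2/k^2 .$$

Let $\phi=\exp(\mu k\min(\mathcal V,1))$ for a small absolute constant $\mu>0$. If $\|x\|^2\le\eta^{-1/4}$, then $k|\mathcal V'-\mathcal V|\le1$. The complementary event contributes at most $\eta$ to $\mathbb E\phi'$, by the $\chi^2$ tail bound. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E[\phi'-\phi]\le\eta\phi\,(C-\mu k\mathcal V/8)+\eta\le C'\eta .$$
By optional stopping, $\mathcal V$ exceeds $1/4$ by time $t$ with probability at most $(1+C'\eta t)\exp(-\mu k/4)$. Taking $c=\mu/10$ proves the claim. ∎
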